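# A balanced decomposition method for the exact gain function of a Gaussian mixture in the multivariate feedback particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gain function of the feedback particle filter (FPF) is the gradient of the weak solution to a probability-weighted Poisson's equation. For a Gaussian mixture and a polynomial observation, the decomposition method of Wang and Luo gives a closed-form vector field with the required divergence. We show that, in dimension $d\ge2$ with a common covariance and distinct particles, this field has infinite energy unless the observation has the same mean under all components. We then construct the gain function itself, for every nondegenerate finite Gaussian mixture and every square-integrable observation. It is the limit of a geometrically convergent recursion, each step of which consists of one Hermite expansion per particle and one linear system. For $N$ equally weighted particles with covariance $\varepsilon I$, the ratio is $1-(1+2\sqrt{2+\log N})^{-1}$, whatever the dimension, the bandwidth and the particle positions. Every step also yields an exact finite-energy solution of the divergence equation. For a common covariance and a polynomial observation of fixed degree, a randomized variant computes the gain to any relative mean-square accuracy. Its cost is polynomial in the dimension, the inverse accuracy, the inverse smallest weight, the condition number of the covariance and the scaled diameter of the particle cloud.

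**Index Terms.** Nonlinear filtering; multivariate feedback particle filter; Gaussian mixture; Hermite spectral method; balancing.

## I. Introduction

Nonlinear filtering (NLF) estimates the hidden state of a random dynamical system from noisy measurements. In continuous time, the state $X_t\in\mathbb R^d$ and the observation $Z_t\in\mathbb R^m$ obey
$$dX_t=g(X_t)dt+\sigma(X_t)dB_t,\qquad dZ_t=h(X_t)dt+dW_t,\tag{1}$$
with independent Wiener processes $B$ and $W$.

Kalman-type filters rely on a Gaussian approximation, and particle filters rely on importance weights and resampling. The feedback particle filter (FPF) of Yang et al. [1], [2] instead steers each particle by a gain function. This function is the gradient of the weak solution to a weighted Poisson's equation [2], [3], and computing it is the main task in any implementation.

Constant-gain and Galerkin approximations are given in [2], and a diffusion map approximation is analyzed in [4]. Another line of work replaces the conditional density by a Gaussian mixture
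$$\rho=\sum_{i=1}^N w_i\mathcal N_i,\qquad \mathcal N_i(x)=\mathcal N(x;X^i,\Sigma_i),\qquad w_i>0,\quad \sum_iw_i=1,\tag{2}$$
and seeks an exact solution for $\rho$. Reich [5] split the equation into a part within each component and an exchange part, for a quadratic log-likelihood. Wang, Miao and Luo [6] solved two such sub-equations for polynomial $h$ and $d=1$. Wang and Luo [7, Theorem III.6] treated every $d$, subject to the invertibility of certain matrices, which they conjectured in general. You and Luo [8] extended that formula to unequal weights. Wang, Sun and Luo [9] proved algebraic error bounds for a Hermite–Galerkin method with non-polynomial $h$, for $d=1$.

For $d\ge2$, the field in [7], [8] has the correct divergence, but its energy is in general infinite (Proposition II.2). It is then different from the gain function of [2], [3]. In this paper we obtain that gain function by a decomposition method. Let $\underline\varepsilon>0$ and $\bar\varepsilon$ be the smallest and largest eigenvalues among all the $\Sigma_i$. Put $\kappa=\bar\varepsilon/\underline\varepsilon$, $w_*=\min_iw_i$ and
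$$\Lambda=\Big(1+4\sqrt{\kappa\,(2+\log(1/w_*))}\Big)^2,\qquad \beta=\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}.\tag{3}$$
The contributions are the following.

1) For every mixture (2) and every $h\in L^2(\rho)$, an explicit recursion converges to the gain function, with relative $L^2(\rho)$ error at most $(2n+1)\beta^n$ after $n$ steps. Each step also gives an exact finite-energy solution of the divergence equation. This is the main result, Theorem III.5. The logarithm in $\Lambda$ is necessary for this method (Proposition III.7).

2) For polynomial $h$ and arbitrary $\Sigma_i$, we confirm the invertibility conjecture. We also modify the formula of [7] so that it has finite energy (Propositions III.8 and III.9).

3) For a common covariance and polynomial $h$, a randomized algorithm computes the gain function to relative mean-square accuracy at polynomial cost (Theorem IV.1). This holds even when the Poincaré constant of $\rho$ is exponentially large in the diameter of the particle cloud.

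The two-level structure and the abstract argument in Proposition III.3 come from Mandel's balancing domain decomposition [10], [11], and the recursion is the second-order Richardson iteration [12]. The principle that a mixture has only as many slow modes as components appears in [13], [14]. The new ingredient in Theorem III.5 is Proposition III.1, a gluing estimate that depends neither on the dimension nor on the particle positions. As in [7], all results concern the mixture (2) at a fixed time.

Section II recalls the FPF and the existing decomposition method. Section III develops the balanced method. Section IV gives the algorithm and its complexity, and Section V concludes.

## II. Preliminaries

### A. Multivariate feedback particle filter

Write $\mu[f]=\int f\mu\,dx$ for a density $\mu$. With $p_t$ the conditional density, the particles follow
$$dX^i_t=g(X^i_t)dt+\sigma(X^i_t)dB^i_t+K(X^i_t,t)\circ\Big(dZ_t-\tfrac12\big(h(X^i_t)+p_t[h]\big)dt\Big).$$
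The columns of $K$ are determined separately. We therefore take $h$ scalar, fix $t$, and replace $p_t$ by $\rho$. The equation for $K$ is
$$\nabla^T(\rho K)=-\tilde h\rho,\qquad \tilde h:=h-\rho[h],\tag{4}$$
where $\nabla^T$ is the divergence. Throughout, $h\in L^2(\rho)$ and $C^i:=\mathcal N_i[h]$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\rho)$, and let $\mathcal E(f,f')=\langle\nabla f,\nabla f'\rangle$. The space $H^1(\rho)$ consists of the $f$ with $\|f\|+\|\nabla f\|<\infty$, and $C_c^\infty$ is dense in it. Set
$$\chi_i=\frac{w_i\mathcal N_i}{\rho},\qquad s_i=\nabla\log\mathcal N_i,\qquad s=\nabla\log\rho=\sum_i\chi_is_i,$$
and $L_i=\Delta+s_i\cdot\nabla$, $L=\Delta+s\cdot\nabla$. The $\chi_i$ sum to one. Differentiation and Jensen's inequality give
$$\nabla\chi_i=\chi_i(s_i-s),\qquad \Big\|\sum_i\chi_if_i\Big\|^2\le\sum_iw_i\mathcal N_i[|f_i|^2]\tag{5}$$
for scalar or vector $f_i$. Since $N\le1/w_*$,
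$$\sum_k\sqrt{w_k/w_i}\le\sqrt{N/w_i}\le1/w_*.\tag{6}$$

Let $\lambda^i$ be the vector of eigenvalues of $\Sigma_i^{-1}$. Let $H_{i,\mathbf k}$, $\mathbf k\in\mathbb N^d$, be the tensor product Hermite polynomials centered at $X^i$ along the principal axes of $\Sigma_i$, scaled to form an orthonormal basis of $L^2(\mathcal N_i)$. They satisfy $-L_iH_{i,\mathbf k}=(\mathbf k\cdot\lambda^i)H_{i,\mathbf k}$, and on $H^1(\mathcal N_i)$,
$$\mathcal N_i[\nabla f\cdot\nabla f']=\sum_{\mathbf k}(\mathbf k\cdot\lambda^i)\,\mathcal N_i[fH_{i,\mathbf k}]\,\mathcal N_i[f'H_{i,\mathbf k}].\tag{7}$$
We use the Gaussian Poincaré and logarithmic Sobolev inequalities [15]:
$$\operatorname{Var}_if\le\bar\varepsilon\,\mathcal N_i[|\nabla f|^2],\qquad \operatorname{Ent}_i(f^2):=\mathcal N_i\Big[f^2\log\frac{f^2}{\mathcal N_i[f^2]}\Big]\le2\bar\varepsilon\,\mathcal N_i[|\nabla f|^2].\tag{8}$$

Write $\mathcal N_i[f]-\mathcal N_k[f]=(\mathcal N_i[f]-f)+(f-\mathcal N_k[f])$, square, and integrate against $\min(\mathcal N_i,\mathcal N_k)$. This gives
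$$(\mathcal N_i[f]-\mathcal N_k[f])^2\int\min(\mathcal N_i,\mathcal N_k)\,dx\le2\operatorname{Var}_if+2\operatorname{Var}_kf.\tag{9}$$
By the law of total variance, $\operatorname{Var}_\rho f\le C_\rho\sum_iw_i\operatorname{Var}_if$, so $\rho$ satisfies a Poincaré inequality. Hence there is a unique $\varphi\in H^1(\rho)$ with $\rho[\varphi]=0$ and
$$\mathcal E(\varphi,f)=\langle\tilde h,f\rangle\qquad\text{for all }f\in H^1(\rho).\tag{10}$$
Following [2], [3], the *gain function* is $\nabla\varphi$.

A *finite-energy solution* is a distributional solution $K$ of (4) with $\|K\|<\infty$. For such $K$, the difference $K-\nabla\varphi$ is orthogonal to all gradients. This gives the Prager–Synge identity [16]
$$\|K-\nabla v\|^2=\|K-\nabla\varphi\|^2+\|\nabla\varphi-\nabla v\|^2,\qquad v\in H^1(\rho).\tag{11}$$
In particular, the gain function is the solution of least energy.

### B. Decomposition method for polynomial observations

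The method of [6], [7] splits (4) into
$$\nabla^T(\mathcal N_i\nabla\varphi^i)=(C^i-h)\mathcal N_i,\tag{12}$$
$$\nabla^TK_0^i=(\rho[h]-C^i)\mathcal N_i.\tag{13}$$
If $h$ is a polynomial of degree $p$, a polynomial solution of (12) is sought by backward recursion on the degree. With $P=\Sigma_i^{-1}$, the step of degree $q$ inverts the matrix
$$(A_qc)_{\mathbf k}=\sum_lP_{ll}k_lc_{\mathbf k}+\sum_{l\ne j}P_{lj}(k_j+1)c_{\mathbf k+\mathbf e_j-\mathbf e_l},\qquad|\mathbf k|_1=q,\tag{14}$$
where coefficients with a negative index vanish. Equation (13) is solved by a radial field.

**Theorem II.1** ([7, Theorem III.6]; see [8] for unequal weights). *Let $h$ be a polynomial of degree $p$, and suppose that $A_1,\dots,A_p$ are invertible for each $i$. Then (12) has a polynomial solution $\varphi^i$ of degree at most $p$, and (4) holds pointwise for*
$$K^{\rm rad}=\sum_i\chi_i\nabla\varphi^i+\frac1\rho\sum_iw_i\frac{\rho[h]-C^i}{2\pi^{d/2}|\Sigma_i|^{1/2}}\,\gamma\Big(\frac d2,\frac{r_i^2}2\Big)\frac{x-X^i}{r_i^d}.\tag{15}$$

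Here $\gamma$ is the lower incomplete Gamma function. We take $r_i=|\Sigma_i^{-1/2}(x-X^i)|$ as in [8], which agrees with [7] for diagonal $\Sigma_i$.

**Proposition II.2.** *Let $d\ge2$ and $\Sigma_i=\Sigma$, and let the particles be distinct. If the $C^i$ are not all equal, then $\|K^{\rm rad}\|=\infty$.*

*Proof.* The first sum in (15) has polynomial growth, so only the second matters. A linear change of variables reduces it to $\Sigma=I$. We have $\Gamma(d/2)-\gamma(d/2,r^2/2)=O(r^{d-2}e^{-r^2/2})$. Outside a large ball, the second term of (15) is therefore $J/\rho+O(1)$, where
$$J(x)=\sum_i a_i\frac{x-X^i}{|x-X^i|^d}$$
and the $a_i$ are not all zero.

The components of $J$ are harmonic on the connected set $\mathbb R^d\setminus\{X^1,\dots,X^N\}$ and vanish at infinity. Since $J$ has a pole, analyticity shows that it does not vanish identically outside the ball. Some coefficient of its expansion in spherical harmonics is thus a nonzero multiple of a power of the radius. Hence $\int_{|x|=R}|J|^2\ge cR^{-k}$ for some $c>0$, some $k$ and all large $R$. As $\rho\le Ce^{-|x|^2/4}$, the integral of $|J|^2/\rho$ outside the ball diverges. ∎

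The right-hand side of (13) has nonzero mass when $C^i\ne\rho[h]$, so its flux has to reach infinity. Two difficulties must be resolved to obtain the gain function:

1) removing the right-hand side of (13);

2) assembling the solutions of (12) into a single gradient with controlled energy.

## III. Balanced Decomposition Method for the Multivariate FPF

### A. Balanced decomposition method

We address the second difficulty first.

#### 1) A dimension-free gluing estimate

**Proposition III.1** (Gluing). *Let $f_i\in H^1(\mathcal N_i)$ and $\mathcal N_i[f_i]=0$ for each $i$. Then $\sum_i\chi_if_i\in H^1(\rho)$ and*
$$\Big\|\nabla\sum_i\chi_if_i\Big\|^2\le\Lambda\sum_iw_i\mathcal N_i[|\nabla f_i|^2].\tag{16}$$

**Remark III.2.** Pointwise bounds on $\nabla\chi_i$ cannot give (16). For two particles with covariance $\varepsilon I$, one has $\sup|\nabla\chi_1|=|X^1-X^2|/(4\varepsilon)$. The proof uses instead that components with very different scores $s_i$ have a very small overlap.

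*Proof of Proposition III.1.* We first claim that, for all $i$ and $k$,
$$\int\sqrt{\mathcal N_i\mathcal N_k}\,\exp\Big(\frac{\underline\varepsilon}{16}|s_i-s_k|^2\Big)dx\le1.\tag{17}$$
Let $P=(\Sigma_i^{-1}+\Sigma_k^{-1})/2\preceq\underline\varepsilon^{-1}I$, and let $x_*$ be the zero of $s_i+s_k$. Use the variable $y=UP^{1/2}(x-x_*)$. For a suitable orthogonal $U$, the two precision matrices become $I\pm E$, where $E=\operatorname{diag}(t_1,\dots,t_d)$ and $|t_l|<1$. The two scores in the variable $y$ are $b-(I+E)y$ and $-b-(I-E)y$ for some $b\in\mathbb R^d$. Thus
$$\frac{\underline\varepsilon}{16}|s_i-s_k|^2\le\frac14\sum_l(b_l-t_ly_l)^2.$$
The measure $\sqrt{\mathcal N_i\mathcal N_k}\,dx$ becomes the standard Gaussian measure multiplied by
$$\prod_l(1-t_l^2)^{1/4}\exp\Big(-\frac{b_l^2}{2-2t_l^2}\Big).$$
By Gaussian integration, the left-hand side of (17) is at most
$$\prod_l\frac{(1-t_l^2)^{1/4}}{(1-t_l^2/2)^{1/2}}\exp\Big(\frac{b_l^2}{4-2t_l^2}-\frac{b_l^2}{2-2t_l^2}\Big).$$
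Each factor is at most one, since $1-t^2\le(1-t^2/2)^2$. This proves (17).

Next put $\Psi_i=\underline\varepsilon|s_i-s|^2/16$. We have $s_i-s=\sum_k\chi_k(s_i-s_k)$ and
$$\mathcal N_i\chi_k=\sqrt{w_k/w_i}\,\sqrt{\mathcal N_i\mathcal N_k}\,\sqrt{\chi_i\chi_k}\le\sqrt{w_k/w_i}\,\sqrt{\mathcal N_i\mathcal N_k}.$$
Jensen's inequality, (17) and (6) give
$$\mathcal N_i[e^{\Psi_i}]\le\sum_k\int\mathcal N_i\chi_k\,e^{\underline\varepsilon|s_i-s_k|^2/16}\,dx\le1/w_*.$$
The entropy inequality $\mathcal N_i[f^2\Psi]\le\operatorname{Ent}_i(f^2)+\mathcal N_i[f^2]\log\mathcal N_i[e^\Psi]$ and (8) now yield
$$\mathcal N_i[f_i^2|s_i-s|^2]\le16\kappa\big(2+\log(1/w_*)\big)\mathcal N_i[|\nabla f_i|^2].\tag{18}$$

Finally, (5) shows that $\sum_i\chi_if_i\in L^2(\rho)$ and
$$\nabla\sum_i\chi_if_i=\sum_i\chi_i\nabla f_i+\sum_i\chi_if_i(s_i-s).$$
Apply the inequality in (5) to both sums, and (18) to the second. The triangle inequality gives (16). ∎

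#### 2) The balanced sub-equations

Let $\mathsf M$ be the $N\times N$ matrix with entries $\mathcal E(\chi_i,\chi_k)$, and let
$$V=\{f\in H^1(\rho):\ \rho[f]=0,\ \mathcal E(f,\chi_i)=0\text{ for all }i\}.$$
This is a Hilbert space under $\mathcal E$. For $f\in H^1(\rho)$ set $Qf=f-\sum_ic_i\chi_i$, where $c$ solves the normal equations $\mathsf Mc=(\mathcal E(f,\chi_i))_i$. A common constant is added to the $c_i$ to make $\rho[Qf]=0$. Then $Q$ is the $\mathcal E$-orthogonal projection onto $V$.

Define, again normalized to have mean zero,
$$\varphi_0=\sum_ic_i\chi_i,\qquad\mathsf Mc=\mathbf b,\qquad\mathbf b_i:=w_i(C^i-\rho[h]).\tag{19}$$
Since $\mathbf b_i=\langle\tilde h,\chi_i\rangle=\mathcal E(\varphi,\chi_i)$, this system is solvable and $\varphi-\varphi_0=Q\varphi$.

For $v\in H^1(\rho)$, let $r_v(f)=\langle\tilde h,f\rangle-\mathcal E(v,f)$ be the residual. We call $v$ *balanced* if $\rho[v]=0$ and $r_v(\chi_i)=0$ for all $i$, that is, if $\varphi-v\in V$. Thus $\varphi_0$ is balanced. For balanced $v$, put
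$$\psi^i[v]=\frac1{w_i}\sum_{\mathbf k\ne0}\frac{r_v(\chi_iH_{i,\mathbf k})}{\mathbf k\cdot\lambda^i}H_{i,\mathbf k},\qquad K[v]=\nabla v+\sum_i\chi_i\nabla\psi^i[v].\tag{20}$$
These expressions do not involve the unknown $\varphi$.

**Proposition III.3** (Balancing). *There is a self-adjoint operator $\mathcal B$ on $V$, with $I\le\mathcal B\le\Lambda I$, such that the following hold for every balanced $v$ and $e=\varphi-v$.*

1) *The series in (20) converges in $H^1(\mathcal N_i)$, and $Q\sum_i\chi_i\psi^i[v]=\mathcal Be$.*

2) *$K[v]$ is a finite-energy solution of (4), and $\|K[v]-\nabla\varphi\|^2\le(\Lambda-1)\|\nabla e\|^2$.*

**Remark III.4.** Suppose that $v$ is smooth with derivatives of polynomial growth, as $\varphi_0$ is. Then $r_v(\chi_iH_{i,\mathbf k})=w_i\mathcal N_i[(\tilde h+Lv)H_{i,\mathbf k}]$. So $\psi^i[v]$ solves (12) for the modified observation $h+Lv$. Balance says that this observation has mean $\rho[h]$ under every component, and the right-hand side of (13) disappears.

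*Proof of Proposition III.3.* Let $\mathcal W$ be the Hilbert space of tuples $\mathbf f=(f_i)$ as in Proposition III.1, with $\|\mathbf f\|_{\mathcal W}^2=\sum_iw_i\mathcal N_i[|\nabla f_i|^2]$. Define $\mathcal R:\mathcal W\to V$ and $\mathcal S:H^1(\rho)\to\mathcal W$ by
$$\mathcal R\mathbf f=Q\sum_i\chi_if_i,\qquad\mathcal Sf=(f-\mathcal N_i[f])_i.$$
Then $\|\mathcal R\|^2\le\Lambda$ by (16), and $\|\mathcal Sf\|_{\mathcal W}=\|\nabla f\|$. Also $\mathcal{RS}=Q$, because $Q\chi_i=0$.

Set $\mathcal B=\mathcal{RR}^*$, so that $\mathcal B\le\Lambda I$. For $e\in V$,
$$\|\nabla e\|^2=\mathcal E(e,\mathcal{RS}e)=\langle\mathcal R^*e,\mathcal Se\rangle_{\mathcal W}\le\|\mathcal R^*e\|_{\mathcal W}\|\nabla e\|,$$
which gives $\mathcal B\ge I$.

For $e=\varphi-v\in V$,
$$\langle\mathcal R^*e,\mathbf f\rangle_{\mathcal W}=\sum_i\mathcal E(e,\chi_if_i)=\sum_ir_v(\chi_if_i).\tag{21}$$
Take a tuple whose only nonzero entry is $f_i=H_{i,\mathbf k}$, and use (7). This identifies the series in (20) as the Hermite expansion of the $i$-th entry of $\mathcal R^*e$, and proves 1).

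Let $G=\sum_i\chi_i\nabla\psi^i[v]$. By (5), $\|G\|^2\le\|\mathcal R^*e\|_{\mathcal W}^2\le\Lambda\|\nabla e\|^2$. For $f\in H^1(\rho)$,
$$\langle G,\nabla f\rangle=\langle\mathcal R^*e,\mathcal Sf\rangle_{\mathcal W}=\mathcal E(e,Qf)=\mathcal E(e,f).$$
Hence $\langle K[v],\nabla f\rangle=\mathcal E(\varphi,f)=\langle\tilde h,f\rangle$, which is (4). Taking $f=e$ in the last display gives $\|G-\nabla e\|^2=\|G\|^2-\|\nabla e\|^2$. Since $K[v]-\nabla\varphi=G-\nabla e$, this proves 2). ∎

The two propositions lead to the main result.

**Theorem III.5.** *Let $\rho$ be any mixture (2) with positive definite $\Sigma_i$, let $h\in L^2(\rho)$, and let $\Lambda,\beta$ be given by (3). Starting from $\varphi_{-1}=\varphi_0$ in (19), define*
$$\varphi_{n+1}=\varphi_n+\beta^2(\varphi_n-\varphi_{n-1})+(1-\beta)^2\,Q\sum_i\chi_i\psi^i[\varphi_n],\tag{22}$$
*and $K_n=K[\varphi_n]$. Every $\varphi_n$ is balanced, and the following hold for all $n\ge0$.*

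1) *The gradients converge to the gain function, with*
$$\|\nabla\varphi_n-\nabla\varphi\|\le(2n+1)\beta^n\|\nabla\varphi\|.\tag{23}$$

2) *$K_n$ solves (4) exactly, and*
$$\|K_n-\nabla\varphi\|\le\sqrt{\Lambda-1}\,(2n+1)\beta^n\|\nabla\varphi\|.$$
*Already $\|K_0\|^2\le\Lambda\|\nabla\varphi\|^2$. The squared errors of $K_n$ and $\nabla\varphi_n$ add up to $\|K_n-\nabla\varphi_n\|^2$.*

3) *If $h$ is also smooth, then for every ball $U$ and every $l\ge0$,*
$$\|\nabla\varphi_n-\nabla\varphi\|_{C^l(U)}+\|K_n-\nabla\varphi\|_{C^l(U)}\le C(n+1)^C\beta^n,$$
*where $C$ depends on $\rho,h,U,l$ but not on $n$.*

**Example III.6.** Take $w_i=1/N$ and $\Sigma_i=\varepsilon I$. Then $\beta=1-(1+2\sqrt{2+\log N})^{-1}$. This is below $0.83$ for $N=50$ and below $0.89$ for $N=10^6$, for all $d$, all $\varepsilon$ and all particle positions. For smooth $h$, part 3) covers the values of the gain and its derivatives at the particles, which are the quantities the filter uses.

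*Proof of Theorem III.5.* Put $e_n=\varphi-\varphi_n$. By induction and Proposition III.3, $e_n\in V$ and
$$e_{n+1}=\big[(1+\beta^2)I-(1-\beta)^2\mathcal B\big]e_n-\beta^2e_{n-1}.\tag{24}$$
Since $(1-\beta)^2\Lambda=(1+\beta)^2$, the bracket equals $2\beta\mathcal Z$ for a self-adjoint $\mathcal Z$ with spectrum in $[-1,1]$. The sequence $z_n=\beta^{-n}e_n$ satisfies $z_{n+1}=2\mathcal Zz_n-z_{n-1}$, with $z_0=e_0$ and $z_{-1}=\beta e_0$. Hence
$$z_n=\big(\mathrm U_n(\mathcal Z)-\beta\,\mathrm U_{n-1}(\mathcal Z)\big)e_0,$$
where $\mathrm U_n$ is the Chebyshev polynomial of the second kind and $\mathrm U_{-1}=0$. On $[-1,1]$ we have $|\mathrm U_n|\le n+1$. Also $\|\nabla e_0\|=\|\nabla Q\varphi\|\le\|\nabla\varphi\|$. This proves 1). Part 2) follows from 1), Proposition III.3 and (11).

For 3), let $e\in V$ and $(\psi^i)=\mathcal R^*e$. For $f\in C_c^\infty$, equations (21) and (5), with $\mathcal E(e,\chi_i)=0$, give
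$$w_i\mathcal N_i[\nabla\psi^i\cdot\nabla f]=\mathcal E(e,\chi_if)=w_i\mathcal N_i\big[\nabla e\cdot\nabla f+f\,(s_i-s)\cdot\nabla e\big].$$
That is, $-L_i(\psi^i-e)=(s_i-s)\cdot\nabla e$. Moreover,
$$(\mathcal B-I)e=\sum_i\chi_i(\psi^i-e)-(I-Q)\sum_i\chi_i\psi^i.$$
The last term depends boundedly on $e\in V$ and lies in the finite-dimensional span of the smooth functions $\chi_i$.

For balls $U\Subset U'$ and $l\ge1$, interior regularity [17, §6.3.1] bounds $\|y\|_{H^{l+1}(U)}$ by a constant times $\|L_iy\|_{H^{l-1}(U')}+\|y\|_{L^2(U')}$, for $y\in H^1(U')$. Applying it to $y=\psi^i-e$ gives
$$\sum_i\|\psi^i-e\|_{H^{l+1}(U)}+\|(\mathcal B-I)e\|_{H^{l+1}(U)}\le C\big(\|e\|_{H^l(U')}+\|\nabla e\|\big).\tag{25}$$
Now rewrite (24) as
$$z_{n+1}-2z_n+z_{n-1}=-\beta^{-1}(1-\beta)^2(\mathcal B-I)z_n.$$
We claim that $\|z_n\|_{H^l(U)}$ grows at most polynomially in $n$, for every $l\ge1$ and every ball $U$. For $l=1$ this follows from (23) and the Poincaré inequality for $\rho$. If it holds for $l$, then (25) bounds the second differences of $z_n$ polynomially in $H^{l+1}(U)$. The initial terms $z_0,z_{-1}$ are smooth, because $L\varphi=-\tilde h$ is smooth. Summing twice proves the claim for $l+1$.

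The Sobolev embedding gives the bound for $\nabla\varphi_n$. The bound for $K_n$ follows from (25) and $K_n-\nabla\varphi=\sum_i\chi_i\nabla(\psi^i[\varphi_n]-e_n)$. ∎

### B. The order of the constant in (16)

**Proposition III.7.** *There is a universal $c>0$ with the following property. For every $N\ge4$, some mixture with $w_i=1/N$ and $\Sigma_i=I$ has $1$ as an eigenvalue of $\mathcal B$ and $\|\mathcal B\|\ge c\log N$. Thus the order $\log N$ is attained both in (16) and in the condition number of $\mathcal B$.*

*Proof.* Let $d=N$, $X^1=0$ and $X^k=a\mathbf e_k$ for $k\ge2$. Choose $a>0$ with $\bar\Phi(a/2)=q:=1/(N-1)$, where $\bar\Phi$ is the standard normal tail. Then $a^2\sim8\log N$.

The $\chi_i$ do not depend on $x_1$, so every function in $H^1(\rho)$ that is odd in $x_1$ lies in $V$. By (21), $\mathcal R^*x_1=\mathcal Sx_1$, and hence $\mathcal Bx_1=x_1$. Applying $\mathcal R$ to $(x_1,0,\dots,0)$ gives
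$$\|\mathcal B\|\ge N\|\nabla(\chi_1x_1)\|^2\ge N\|\nabla\chi_1\|^2=a^2\,\mathcal N_1\Big[\chi_1\sum_{k\ge2}\chi_k^2\Big].$$

Under $\mathcal N_1$, the ratios $\ell_k=\mathcal N_k/\mathcal N_1=e^{ax_k-a^2/2}$, $k\ge2$, are independent. They satisfy
$$\mathbb P(\ell_k>1)=q,\qquad\mathbb P(\ell_k>\mathrm e)=\bar\Phi(a/2+1/a)\le\mathrm e^{-1/2}q,\qquad\mathbb E[\ell_k;\ell_k\le1]=q.$$
Let $E_k$ be the event that $1<\ell_k\le\mathrm e$, that the other $N-2$ ratios are at most $1$, and that their sum is at most $2$. Given that these ratios are at most $1$, their sum has mean $(N-2)q/(1-q)=1$. Also $(1-q)^{N-2}\ge1/\mathrm e$. By Markov's inequality, the disjoint events $E_k$ have total probability at least $(1-\mathrm e^{-1/2})/(2\mathrm e)$. On $E_k$, both $\chi_1$ and $\chi_k$ exceed $1/6$. Therefore $\|\mathcal B\|\ge c'a^2$. ∎

### C. The invertibility of the matrices in (14), and a closed form

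This subsection gives an unconditional, finite-energy version of Theorem II.1. The first statement is a matrix form of the known spectrum of Ornstein–Uhlenbeck operators [18]. The reduction to diagonal covariance by a rotation is also noted in [8].

**Proposition III.8.** *For all $d,q\ge1$ and every positive definite $\Sigma_i$, the eigenvalues of $A_q$ are the numbers $\mathbf k\cdot\lambda^i$ with $|\mathbf k|_1=q$. In particular, $A_q$ is invertible.*

*Proof.* We have $(Px)\cdot\nabla x^{\mathbf k}=\sum_{l,j}P_{lj}k_jx^{\mathbf k-\mathbf e_j+\mathbf e_l}$. So $A_q$ is the matrix of $(Px)\cdot\nabla$ on homogeneous polynomials of degree $q$, in the monomial basis. In orthonormal eigencoordinates $y$ of $P$, this operator is $\sum_l\lambda_l^iy_l\partial_{y_l}$. The monomials $y^{\mathbf k}$ form a basis of eigenvectors. ∎

We next replace the radial flux by transport between Gaussians, a device used for Poincaré inequalities in [19]. Define the Gaussian densities
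$$\mathcal N_0\propto\prod_k\mathcal N_k^{w_k},\qquad\mathcal N_{i,t}\propto\mathcal N_0^{1-t}\mathcal N_i^t,\quad0\le t\le1.$$
Let $\mu_{i,t}$ and $\Sigma_{i,t}$ be the mean and covariance of $\mathcal N_{i,t}$, and set
$$J_i(x)=\int_0^1\Big[\dot\mu_{i,t}+\tfrac12\dot\Sigma_{i,t}\Sigma_{i,t}^{-1}(x-\mu_{i,t})\Big]\mathcal N_{i,t}(x)\,dt.\tag{26}$$

**Proposition III.9.** *Let $h$ be a polynomial of degree $p\ge1$, and let $\varphi^i$ be the polynomial solution of (12). Then*
$$K^{\rm cf}=\sum_i\chi_i\nabla\varphi^i+\frac1\rho\sum_iw_i(C^i-\rho[h])J_i\tag{27}$$
*is a finite-energy solution of (4), and $|K^{\rm cf}(x)|\le C_{\rho,h}(1+|x|)^{\max(p-1,1)}$. If $\Sigma_i=\Sigma$, then with $\bar X=\sum_kw_kX^k$,*
$$J_i(x)=(X^i-\bar X)\int_0^1\mathcal N\big(x;\bar X+t(X^i-\bar X),\Sigma\big)dt,$$
*which is explicit in terms of the error function.*

*Proof.* The flow of the affine field in (26) transports the mean along $\mu_{i,t}$ and the covariance along $\Sigma_{i,t}$. The continuity equation therefore gives $\nabla^TJ_i=\mathcal N_0-\mathcal N_i$. Since $\sum_iw_i(C^i-\rho[h])=0$, equation (12) yields
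$$\nabla^T(\rho K^{\rm cf})=\sum_iw_i(C^i-h)\mathcal N_i-\sum_iw_i(C^i-\rho[h])\mathcal N_i=-\tilde h\rho.$$
Each $\mathcal N_{i,t}$ is a geometric mean of the $\mathcal N_k$, multiplied by a constant that is continuous in $t$. Hence $\mathcal N_{i,t}\le C\rho$ uniformly on $[0,1]$, and $|J_i|\le C(1+|x|)\rho$. This proves the growth bound and the finiteness of the energy. For a common covariance, $\Sigma_{i,t}=\Sigma$ and $\mu_{i,t}=\bar X+t(X^i-\bar X)$. ∎

The field (27) need not be a gradient, so we now return to the gain function itself.

## IV. Computation of the Gain Function

The Gaussian integrals in (19) and (20) are not elementary in general. This section gives a randomized two-level method whose entire cost can be bounded. We assume that $\Sigma_i=\Sigma$ and that $h$ is a polynomial of degree at most $p$, where $p\ge1$.

### A. Algorithm

A dilation leaves relative errors unchanged, so we assume $\bar\varepsilon=1$. Then $P=\Sigma^{-1}$ has its eigenvalues in $[1,\kappa]$. Let $D_{ik}=|\Sigma^{-1/2}(X^i-X^k)|$ and $D=\max_{i,k}D_{ik}$. Given $\delta\in(0,1)$, set
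$$\begin{gathered}\eta=\frac\delta{13},\qquad\tau=\frac{\eta^2}{\kappa(\sqrt p+D)^2},\qquad\theta=\frac{\tau w_*}{6(1+D)},\\ n=\Big\lceil\frac{\log(1/\eta)}\theta\Big\rceil,\qquad R=\frac{\sqrt{d+2}}\eta,\qquad M=\Big\lceil\frac{288R^2n^5}{\eta^2}\Big\rceil.\end{gathered}\tag{28}$$

Consider the Markov chain that, at the point $x$, draws a label $i$ with probability $\chi_i(x)$ and moves to
$$X^i+e^{-\tau P}(x-X^i)+[\Sigma(I-e^{-2\tau P})]^{1/2}\xi,\tag{29}$$
where $\xi$ is an independent standard normal vector. Its transition operator is $T=\sum_i\chi_iT_i$, with $T_i=e^{\tau L_i}$. A *two-sided path* $(Y_l)$ consists of two conditionally independent runs of this chain from $Y_0$, one for $l\ge0$ and one for $l\le0$.

Put $\omega_{ik}=\sqrt{w_iw_k}\,e^{-D_{ik}^2/8}$, so that
$$\rho\sqrt{\chi_i\chi_k}=\omega_{ik}\,\mathcal N\big(\cdot\,;\tfrac12(X^i+X^k),\Sigma\big).\tag{30}$$
Let $\mathsf G$ be the graph Laplacian with $c^T\mathsf Gc=\sum_{i<k}\omega_{ik}(c_i-c_k)^2$, and let $\mathsf G^+$ be its pseudoinverse. For an antisymmetric array $F$, put $(\operatorname{div}F)_i=\sum_kF_{ik}$. Let $\Xi=[P(e^{2\tau P}-I)^{-1}]^{1/2}$, whose norm is at most $(2\tau)^{-1/2}$.

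The algorithm builds functions $v_0,\dots,v_{n-1}$ in turn. It uses the path statistics
$$\Theta_j=\sum_{l=1}^j\big[v_{j-l}(Y_l)-v_{j-l}(Y_{-l})\big],\qquad\Theta_0=0.\tag{31}$$

**Algorithm 1** (Randomized balanced decomposition).

1. For $j=0,\dots,n-1$:
   - For each pair $i<k$, draw $M$ independent two-sided paths with $Y_0\sim\mathcal N(\cdot\,;\frac12(X^i+X^k),\Sigma)$. Force the first forward label to be $i$ and the first backward label to be $k$. Let $\hat F^j_{ik}=-\hat F^j_{ki}$ be the sample mean of $\omega_{ik}\sqrt{\chi_i\chi_k}(Y_0)\,\Theta_j$.
   - With $\mathbf b$ from (19), set $c^j=\mathsf G^+(\tau\mathbf b-\operatorname{div}\hat F^j)$ and $v_j=\tau\tilde h+\sum_ic^j_i\chi_i$.
2. To evaluate the gain at $x$, draw $M$ independent two-sided paths with $Y_0=x$. Return the sample mean $\hat K(x)$ of $\Xi\,\xi\,1_{\{|\xi|\le R\}}\Theta_n$, where $\xi$ is the normal vector of the first forward step.

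Replacing Poisson's equation by a fixed-point equation for a Markov operator follows [4]. Launching paths in both directions from the region between two modes is in the spirit of the reactive flux method [20].

### B. The computational complexity

We count real arithmetic operations, elementary functions, standard normal and uniform samples, and evaluations of $h$. The constants $C^i$ and the eigendecomposition of $\Sigma$ are inputs. For fixed $p$, evaluating $h$ and computing the $C^i$ by the recursion of [7] have polynomial cost as well.

**Theorem IV.1.** *Let $\Sigma_i=\Sigma$ and let $h$ be a polynomial of degree at most $p$. The output of Algorithm 1 satisfies*
$$\mathbb E\|\hat K-\nabla\varphi\|^2\le\delta^2\|\nabla\varphi\|^2.\tag{32}$$
*The cost of step 1, and of each evaluation in step 2, is bounded by a universal polynomial in $d$, $p$, $\kappa$, $D$, $1/w_*$ and $1/\delta$.*

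**Remark IV.2.** For two equally weighted particles with $\Sigma=I$, equation (30) gives $\|\nabla\chi_1\|^2=D^2\rho[\chi_1^2\chi_2^2]\le D^2e^{-D^2/8}$, while $\operatorname{Var}_\rho\chi_1\to1/4$ as $D\to\infty$. The relaxation time of $e^{tL}$ is then exponential in $D^2$, and Theorem IV.1 avoids this cost. However, the polynomial has a high degree, and we do not claim that the parameters (28) are practical. The bound (32) is a relative mean-square bound, not a pointwise one.

*Proof of Theorem IV.1.* Step 1 of the algorithm uses at most $N^2n^2M$ moves of the chain, and step 2 uses $2nM$. Each move takes $O(d^2+Nd)$ operations and one evaluation of $h$. The remaining linear algebra is polynomial in $N$, $d$ and $n$. Since $N\le1/w_*$, the cost bound follows.

For the error bound, put $\mathcal A=I-T$. Because $\langle f,Tf'\rangle=\sum_iw_i\mathcal N_i[fT_if']$, the operator $T$ is self-adjoint and $0\le T\le I$. For $f\in L^2(\rho)$, let $\nu_f$ be the measure that assigns mass $w_i\mathcal N_i[fH_{i,\mathbf k}]^2$ to the point $\mathbf k\cdot\lambda^i$, for each $i$ and $\mathbf k$. It is supported on $\{0\}\cup[1,\infty)$. As $\tau\le1$,
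$$|f|_{\mathcal A}^2:=\langle f,\mathcal Af\rangle=\int(1-e^{-\tau t})\,d\nu_f(t)\ge\frac\tau2\sum_iw_i\operatorname{Var}_if.\tag{33}$$
By (9), $|\cdot|_{\mathcal A}$ is an equivalent Hilbert norm on $L^2(\rho)$ modulo constants. So the equation $\mathcal A\phi=\tau\tilde h$ has a solution $\phi$.

Define $\mathcal Df=\sum_i\chi_i\nabla T_if$. By (5) and (7),
$$\|\mathcal Df\|^2\le\int te^{-2\tau t}d\nu_f\le\tau^{-1}|f|_{\mathcal A}^2.\tag{34}$$

*1) The time discretization.* Testing (10) with $\chi_iH_{i,\mathbf k}$ gives
$$(\mathbf k\cdot\lambda^i)\,\mathcal N_i[\varphi H_{i,\mathbf k}]=\mathcal N_i\big[(\tilde h-(s_i-s)\cdot\nabla\varphi)H_{i,\mathbf k}\big].$$
Here $|s_i-s|\le\sqrt\kappa D$. Since $\nu_{\tilde h}$ is supported on $[0,p\kappa]$, we also have $\|\tilde h\|^2=\mathcal E(\varphi,\tilde h)\le\sqrt{p\kappa}\,\|\nabla\varphi\|\|\tilde h\|$. Parseval's identity then yields
$$\Big(\int t^2d\nu_\varphi\Big)^{1/2}\le\sqrt\kappa(\sqrt p+D)\|\nabla\varphi\|=\eta\tau^{-1/2}\|\nabla\varphi\|.$$

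For $f\in H^1(\rho)$,
$$\langle\phi-\varphi,\mathcal Af\rangle=\tau\mathcal E(\varphi,f)-\langle\varphi,\mathcal Af\rangle.$$
In Hermite coefficients, the right-hand side is the pairing of $\varphi$ and $f$ with multiplier $\tau t-1+e^{-\tau t}$. This multiplier lies between $0$ and $\tau t(1-e^{-\tau t})$. The Cauchy–Schwarz inequality and the density of $H^1(\rho)$ in $L^2(\rho)$ give
$$|\phi-\varphi|_{\mathcal A}\le\tau\Big(\int t^2d\nu_\varphi\Big)^{1/2}\le\eta\sqrt\tau\,\|\nabla\varphi\|.$$
Furthermore, $|\varphi|_{\mathcal A}^2\le\tau\|\nabla\varphi\|^2$, and
$$\|\mathcal D\varphi-\nabla\varphi\|^2\le\int t(1-e^{-\tau t})^2d\nu_\varphi\le\tau\int t^2d\nu_\varphi\le\eta^2\|\nabla\varphi\|^2.$$
With (34), we conclude that
$$\|\mathcal D\phi-\nabla\varphi\|\le2\eta\|\nabla\varphi\|,\qquad\alpha:=|\phi|_{\mathcal A}\le2\sqrt\tau\,\|\nabla\varphi\|.\tag{35}$$

*2) The two-level contraction.* Write $\Pi c=\sum_ic_i\chi_i$, so that $(\Pi^*f)_i=\langle\chi_i,f\rangle$ and $\Pi^*\tilde h=\mathbf b$. Let $\mathcal P=I+\Pi\mathsf G^+\Pi^*$. For antisymmetric $F$, put $|F|_\omega^2=\sum_{i<k}F_{ik}^2/\omega_{ik}$. Since $c^T\operatorname{div}F=\sum_{i<k}(c_i-c_k)F_{ik}$,
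$$c^T\operatorname{div}F\le(c^T\mathsf Gc)^{1/2}|F|_\omega,\qquad(\operatorname{div}F)^T\mathsf G^+\operatorname{div}F\le|F|_\omega^2.\tag{36}$$
The second inequality is the first with $c=\mathsf G^+\operatorname{div}F$.

Set $F_{ik}(f)=\rho[\chi_i\chi_k(T_if-T_kf)]$. From $\mathcal N_i[f]=\mathcal N_i[T_if]$ we get $\Pi^*\mathcal Af=\operatorname{div}F(f)$. By (30), $\rho[\chi_i\chi_k]\le\omega_{ik}$. Use the Cauchy–Schwarz inequality, and then decompose the second moment of $f-T_if$ under the weights $\chi_i(x)$ into squared mean and variance:
$$\begin{aligned}\|\mathcal Af\|^2+|F(f)|_\omega^2&\le\|\mathcal Af\|^2+\sum_{i<k}\rho[\chi_i\chi_k(T_if-T_kf)^2]\\&=\sum_i\rho[\chi_i(f-T_if)^2]=\int(1-e^{-\tau t})^2d\nu_f\le|f|_{\mathcal A}^2.\end{aligned}$$
With (36), this gives $\langle\mathcal Af,\mathcal{PA}f\rangle\le|f|_{\mathcal A}^2$. It also gives $\langle\Pi c,\mathcal Af\rangle\le(c^T\mathsf Gc)^{1/2}|f|_{\mathcal A}$. Thus $|\Pi c|_{\mathcal A}^2\le c^T\mathsf Gc$, and
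$$|\Pi\mathsf G^+\operatorname{div}F|_{\mathcal A}\le|F|_\omega.\tag{37}$$

For a lower bound, let $\mu_i=\mathcal N_i[f]$. The Mills ratio bound $\bar\Phi(t)\ge e^{-t^2/2}/(\sqrt{2\pi}(1+t))$, $t\ge0$, shows that
$$\int\min(\mathcal N_i,\mathcal N_k)\,dx=2\bar\Phi(D_{ik}/2)\ge\frac{2e^{-D_{ik}^2/8}}{3(1+D)}.$$
By (9) and (6), $\mu^T\mathsf G\mu\le3(1+D)(w_*^{-1}-1)\sum_iw_i\operatorname{Var}_if$. By (5), $\|f-\Pi\mu\|^2\le\sum_iw_i\operatorname{Var}_if$. So (33) gives
$$\|f-\Pi\mu\|^2+\mu^T\mathsf G\mu\le\theta^{-1}|f|_{\mathcal A}^2.$$
The entries of $\Pi^*\mathcal Af$ sum to zero, so this vector lies in the range of $\mathsf G$. Therefore
$$|f|_{\mathcal A}^2=\langle\mathcal Af,f-\Pi\mu\rangle+\mu^T\Pi^*\mathcal Af\le\langle\mathcal Af,\mathcal{PA}f\rangle^{1/2}\,\theta^{-1/2}|f|_{\mathcal A}.$$
The operator $\mathcal{PA}$ is self-adjoint for the inner product $\langle\cdot,\mathcal A\cdot\rangle$, and we have shown that its spectrum lies in $[\theta,1]$. Hence
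$$|(I-\mathcal{PA})f|_{\mathcal A}\le(1-\theta)|f|_{\mathcal A}.\tag{38}$$

*3) The sampling error in step 1.* Define $u_0=0$ and $u_{j+1}=Tu_j+v_j$, so that $u_j=\sum_{l=1}^jT^{l-1}v_{j-l}$. By the definition of $v_j$,
$$u_{j+1}-\phi=(I-\mathcal{PA})(u_j-\phi)+\Pi\mathsf G^+\operatorname{div}\big(F(u_j)-\hat F^j\big).\tag{39}$$

Condition on $v_0,\dots,v_{j-1}$. Given $Y_0=x$ and the first labels $i$ and $k$, the mean of $\Theta_j$ is $T_iu_j(x)-T_ku_j(x)$. By (30), $\hat F^j$ is thus an unbiased estimate of $F(u_j)$. Let $\mathbb E_\rho$ refer to a two-sided path with $Y_0\sim\rho$ and no forced labels. Then
$$\mathbb E|\hat F^j-F(u_j)|_\omega^2\le\frac1M\sum_{i<k}\int\rho\,(\chi_i\chi_k)^{3/2}\,\mathbb E[\Theta_j^2\mid x,i,k]\,dx\le\frac1M\mathbb E_\rho\Theta_j^2.\tag{40}$$
For any $v\in L^2(\rho)$,
$$\mathbb E_\rho\big(v(Y_l)-v(Y_{-l})\big)^2=2\langle v,(I-T^{2l})v\rangle\le4l\,|v|_{\mathcal A}^2.$$

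Now remove the conditioning, and write $[\![f]\!]=(\mathbb E|f|_{\mathcal A}^2)^{1/2}$ for random $f$. We prove by induction that
$$[\![u_j-\phi]\!]\le\big((1-\theta)^j+j\eta/n\big)\alpha,\qquad0\le j\le n.\tag{41}$$
This holds for $j=0$. If it holds up to $j$, then $[\![u_l]\!]\le3\alpha$ for $l\le j$. Since $T$ is a contraction for $|\cdot|_{\mathcal A}$ and $v_l=u_{l+1}-Tu_l$, we get $[\![v_l]\!]\le6\alpha$ for $l<j$. Minkowski's inequality in (31) yields
$$\big(\mathbb E\,\mathbb E_\rho\Theta_j^2\big)^{1/2}\le12n^{3/2}\alpha.\tag{42}$$
By (37), (40) and (28), the last term of (39) has norm $[\![\cdot]\!]$ at most $12n^{3/2}\alpha/\sqrt M\le\eta\alpha/n$. Together with (38), this proves (41) for $j+1$. In particular, $[\![u_n-\phi]\!]\le2\eta\alpha$, and (42) holds for $j=n$.

*4) The output.* By (34) and (35),
$$\big(\mathbb E\|\mathcal Du_n-\nabla\varphi\|^2\big)^{1/2}\le6\eta\|\nabla\varphi\|.$$
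Differentiating the Gaussian kernel of (29) gives $\mathcal Du_n(x)=\Xi\,\mathbb E[\xi\,u_n(Y_1)\mid Y_0=x]$.

Let $\bar K(x)$ be the mean of $\hat K(x)$ given step 1. The truncated vector $\xi1_{\{|\xi|\le R\}}$ is centered and independent of the backward path. Hence
$$\mathcal Du_n(x)-\bar K(x)=\Xi\,\mathbb E\big[\xi1_{\{|\xi|>R\}}\big(u_n(Y_1)-u_n(x)\big)\mid Y_0=x\big].$$
For every unit vector $\mathbf e$, we have $\mathbb E[(\mathbf e\cdot\xi)^21_{\{|\xi|>R\}}]\le(d+2)/R^2=\eta^2$. Also $\mathbb E_\rho(u_n(Y_1)-u_n(Y_0))^2=2|u_n|_{\mathcal A}^2$. The Cauchy–Schwarz inequality gives
$$\big(\mathbb E\|\mathcal Du_n-\bar K\|^2\big)^{1/2}\le\eta\tau^{-1/2}[\![u_n]\!]\le6\eta\|\nabla\varphi\|.$$
Finally, (42), (35) and (28) give
$$\big(\mathbb E\|\hat K-\bar K\|^2\big)^{1/2}\le\frac{12Rn^{3/2}\alpha}{\sqrt{2\tau M}}\le\eta\|\nabla\varphi\|.$$
The three bounds add up to $13\eta\|\nabla\varphi\|=\delta\|\nabla\varphi\|$, which is (32). ∎

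## V. Conclusions

A linear system on the particles makes the exchange sub-equation (13) vanish. The remaining Gaussian sub-equations can then be glued at a cost independent of the dimension and of the particle positions. Theorem III.5 uses these two facts to construct the gain function of any nondegenerate finite Gaussian mixture, for any square-integrable observation, at a geometric rate determined by $\kappa$ and $\log(1/w_*)$ alone. For a common covariance and polynomial observations, Theorem IV.1 shows that this gain can be computed to relative mean-square accuracy at polynomial cost. We have not analyzed the error of replacing the conditional density by the mixture, and we report no numerical experiments.
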